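\documentclass[a4paper]{article}

\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand\T{\mathcal T}
\newcommand\Pol{\mathcal P}
\newcommand\LKT{\ensuremath{\mathsf{LK}(\T)}}
\newcommand\LKp{\ensuremath{\mathsf{LK}^p(\T)}}
\newcommand\G{\ensuremath{\mathsf G}}
\newcommand\cut{\mathsf{cut}}
\newcommand\lit{\mathsf{lit}}
\newcommand\andP{\wedge^+}
\newcommand\andN{\wedge^-}
\newcommand\orP{\vee^+}
\newcommand\orN{\vee^-}
\newcommand\Id{\ensuremath{(\mathsf{Id})}}
\newcommand\Call[1]{\ensuremath{(\mathsf{Call}_{#1})}}
\newcommand\Release{\ensuremath{(\mathsf{Release})}}
\newcommand\Store{\ensuremath{(\mathsf{Store})}}
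\newcommand\Select{\ensuremath{(\mathsf{Select})}}
\newcommand\su{\mathsf s}
\newcommand\ee{\mathsf e}

\begin{document}
\title{Cut-elimination with procedure calls:\\ exact conditions and cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when cuts can be eliminated in the focused sequent calculus \LKT\ of Farooque and Lengrand~\cite{FL12}. For a monotone procedure $\T$, this is possible for all unfocused end-sequents if and only if $\T$ meets two closure conditions and is convex on positive literals. In particular, the assumptions of~\cite{FL12} do not suffice. We also give a necessary and sufficient condition for the later calculus \LKp~\cite{FGL13}. Under these conditions, a proof with $n$ inferences and $\Sigma_d$ or $\Pi_d$ cuts yields a cut-free proof with $2_{d+1}(O(n))$ inferences. Here $2_{d+1}$ is a tower of $d+1$ exponentials, and the constant depends only on $d$ and on the logical size of the end-sequent. For \LKT\ we prove a matching lower bound for every $d$, already in the empty theory.
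\end{abstract}

\tableofcontents

\section{The sequent calculus \LKT}

The calculus \LKT\ of~\cite{FL12} is a version of Liang and Miller's \textsf{LKF}~\cite{LM09} in which a branch may be closed by an external procedure. We work in a countable first-order language, up to renaming of bound variables.

\begin{definition}[Formulae]
Each predicate symbol has a polarity, positive or negative. An atom has the polarity of its symbol, and a negated atom has the opposite one. With $p$ ranging over positive literals, the positive and the negative formulae are
\[
P ::= p\mid A\andP B\mid A\orP B\mid \exists xA,
\qquad
N ::= p^\perp\mid A\andN B\mid A\orN B\mid \forall xA,
\]
where $A,B$ have either polarity. The involution $A\mapsto A^\perp$ negates literals and exchanges $\andP$ with $\orN$, $\orP$ with $\andN$, and $\exists$ with $\forall$.
\end{definition}

\begin{definition}[\LKT]
A \emph{procedure} is a predicate $\T$ on finite sets of literals that is monotone: $\T(S)$ implies $\T(S,S')$. One reads $\T(S)$ as ``$S$ is reported unsatisfiable''.

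A sequent is \emph{focused}, $\Gamma\vdash[A]$, or \emph{unfocused}, $\Gamma\vdash\Delta$. Here $\Gamma$ and $\Delta$ are finite multisets, and $\Gamma$ contains only literals and negative formulae. The set of literals in $\Gamma$ is $\lit(\Gamma)$. The rules are in Figure~\ref{fig:rules}.
\end{definition}

\begin{figure}[ht]
\hrule\medskip
\textsf{Synchronous rules}
\begin{gather*}
\frac{\Gamma\vdash[A]\quad\Gamma\vdash[B]}{\Gamma\vdash[A\andP B]}
\qquad
\frac{\Gamma\vdash[A_i]}{\Gamma\vdash[A_1\orP A_2]}
\qquad
\frac{\Gamma\vdash[A\{t/x\}]}{\Gamma\vdash[\exists xA]}
\\[4pt]
\Id\ \frac{}{\Gamma,p\vdash[p]}
\qquad
\Call1\ \frac{\T(\lit(\Gamma),p^\perp)}{\Gamma\vdash[p]}
\qquad
\Release\ \frac{\Gamma\vdash N}{\Gamma\vdash[N]}
\end{gather*}
\textsf{Asynchronous rules}
\begin{gather*}
\frac{\Gamma\vdash A,\Delta\quad\Gamma\vdash B,\Delta}{\Gamma\vdash A\andN B,\Delta}
\qquad
\frac{\Gamma\vdash A,B,\Delta}{\Gamma\vdash A\orN B,\Delta}
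\qquad
\frac{\Gamma\vdash A,\Delta}{\Gamma\vdash\forall xA,\Delta}\ x\notin\mathsf{FV}(\Gamma,\Delta)
\\[4pt]
\Store\ \frac{\Gamma,A^\perp\vdash\Delta}{\Gamma\vdash A,\Delta}\ A\text{ positive or a literal}
\end{gather*}
\textsf{Structural rules}
\[
\Select\ \frac{\Gamma,P^\perp\vdash[P]}{\Gamma,P^\perp\vdash{}}
\qquad
\Call2\ \frac{\T(\lit(\Gamma))}{\Gamma\vdash{}}
\]
\hrule
\caption{The cut-free rules of \LKT}
\label{fig:rules}
\end{figure}

\begin{definition}[Cuts]\label{def:cut}
The \emph{reading} of $\Gamma\vdash\Delta$ is $\Gamma^\perp,\Delta$, and that of $\Gamma\vdash[A]$ is $\Gamma^\perp,A$. A \emph{cut on $A$} is any inference with two premisses whose readings are included, as sets, in $\Theta,A$ and in $\Theta,A^\perp$ respectively, where $\Theta$ is the reading of the conclusion.
\end{definition}

The main example, in the numbering of~\cite{FL12}, is
\[
\cut_7\ \frac{\Gamma\vdash A,\Delta\qquad\Gamma\vdash A^\perp,\Delta}{\Gamma\vdash\Delta}.
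\]
The definition accounts for all nine cuts of that paper. The rules $\cut_3$ to $\cut_8$ are instances of it, $\cut_1$ and $\cut_2$ are cuts against \Call1, and $\cut_9$ is derived there from $\cut_7$.

\begin{definition}[Measures]
Proofs are trees. The \emph{size} of a proof is its number of inferences, and its \emph{height} is the largest number of inferences on a branch. The \emph{weight} of a formula or sequent is its number of occurrences of literals, connectives and quantifiers. We put $2_0(n)=n$ and $2_{k+1}(n)=2^{2_k(n)}$.

A formula is $\Sigma_d$ if its quantifier occurrences can be given \emph{levels} in $\{1,\dots,d\}$, non-decreasing from the root towards the leaves, with $\exists$ at odd levels and $\forall$ at even levels. It is $\Pi_d$ if its negation is $\Sigma_d$. Such a formula need not be prenex, and $d=0$ means quantifier-free. A cut has \emph{rank at most $d$} if its cut-formula is $\Sigma_d$ or $\Pi_d$.
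\end{definition}

A positive literal that comes into focus has to be proved on the spot. We classify sequents by the literals to which this can happen inside a larger formula.

\begin{definition}[$H$-sequents]
An occurrence of a positive literal is \emph{exposed} if it is an immediate subformula of some $A\andP B$, $A\orP B$ or $\exists xA$. Let $H$ be a set of positive literals closed under substitution. An \emph{$H$-sequent} is an unfocused sequent whose reading has all its exposed literals in $H$.
\end{definition}

When $H$ contains all positive literals, every unfocused sequent is an $H$-sequent. Theorem~\ref{th:main} characterises cut-elimination for $H$-sequents and bounds its cost, Theorem~\ref{th:lower} matches the bound, and Theorem~\ref{th:p} treats \LKp.

\section{Conditions on the procedure}

\begin{definition}[Conditions]\label{def:cond}
A finite set $S$ of literals is \emph{refuted} if $\T(S)$ holds or $S$ contains a complementary pair $l,l^\perp$. We consider three conditions.
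\begin{description}
\item[Consistency] If $S,l$ and $S,l^\perp$ are refuted, then so is $S$.
\item[Instantiation] If $S$ is refuted, then so is $S\{t/x\}$.
\item[$H$-convexity] If $h_1,h_2\in H$ and $S,h_1^\perp,h_2^\perp$ is refuted, then $S,h_1^\perp$ or $S,h_2^\perp$ is refuted.
\end{description}
We call $\T$ \emph{convex} if it is $H$-convex for the set $H$ of all positive literals.
\end{definition}

The assumptions of~\cite{FL12} are monotonicity, contraction (automatic for sets), and the first two conditions with $\T$ in place of ``refuted''. They imply our first two conditions. For Instantiation this is immediate. For Consistency, either $S$ contains $l$, $l^\perp$ or a complementary pair, and there is nothing to prove, or both $\T(S,l)$ and $\T(S,l^\perp)$ hold.

The third condition is the convexity of Nelson and Oppen~\cite{NO79}, with $H$ in place of the equations between variables.

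\begin{lemma}[Closing a branch]\label{lem:close}
Let $S=\lit(\Gamma)$.
\begin{enumerate}
\item[(a)] If $S$ is refuted, then $\Gamma\vdash{}$ has a cut-free proof of height at most $2$.
\item[(b)] If $S$ is not refuted, then $\Gamma\vdash[p]$ has a cut-free proof if and only if $S,p^\perp$ is refuted. That proof is a single inference.
\item[(c)] If $S$ is not refuted, then every cut-free proof of $\Gamma\vdash{}$ ends by selecting a formula that is not a literal.
\end{enumerate}
In particular, $S\vdash{}$ has a cut-free proof if and only if $S$ is refuted.
\end{lemma}
\begin{proof}
For (a), use \Call2, or \Select\ and \Id. For (b), the only applicable rules are \Id\ and \Call1. For (c), \Call2 does not apply, and selecting a literal $p$ requires $p^\perp\in S$, in which case $\Gamma\vdash[p]$ has no cut-free proof by~(b).
\end{proof}

\begin{lemma}[Necessity]\label{lem:nec}
Suppose that $\cut_7$ is admissible whenever its conclusion is an $H$-sequent. Then Consistency, Instantiation and $H$-convexity hold.
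\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:close} throughout.
\begin{itemize}
\item \emph{Consistency.} If $S,l$ and $S,l^\perp$ are refuted, then $S\vdash l^\perp$ and $S\vdash l$ have cut-free proofs ending with \Store. Hence $S\vdash{}$ has one, and $S$ is refuted.

\item \emph{Instantiation.} Let $S=\{l_1,\dots,l_k\}$ be refuted, with $k\geq1$, and let $S'=S\{t/x\}$. We may assume that $x$ does not occur in $t$, since the general case takes two such steps through a fresh variable. Put $A=\forall x(l_1^\perp\orN\cdots\orN l_k^\perp)$.

The asynchronous rules reduce $S'\vdash A$ to $S',S\vdash{}$, which is provable. To prove $S'\vdash A^\perp$, store and select $A^\perp$, and choose the witness $t$. This leaves the sequents $S'\vdash[l]$ with $l\in S'$. A positive $l$ is closed by \Id. A negative $l$ is released and stored, which creates a complementary pair. By admissibility $S'\vdash{}$ has a cut-free proof, so $S'$ is refuted.

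\item \emph{$H$-convexity.} Suppose that $S,h_1^\perp,h_2^\perp$ is refuted but neither $S,h_i^\perp$ is. Put $\Gamma=S,h_1^\perp\andN h_2^\perp$. By \Store, \Select\ and the rule for $\orP$,
\[
\Gamma\vdash h_1\ \text{ reduces to }\ \Gamma,h_1^\perp\vdash[h_2],
\qquad
\Gamma\vdash h_1^\perp\ \text{ reduces to }\ \Gamma,h_1\vdash[h_1],
\]
and both close at once. So the $H$-sequent $\Gamma\vdash{}$ has a proof of size $9$ with one $\cut_7$. A cut-free proof would have to select $h_1\orP h_2$ and then prove some $\Gamma\vdash[h_i]$, which is impossible.\qedhere
\end{itemize}
\end{proof}

\begin{example}[Failure of cut-elimination]
Let $\T$ decide unsatisfiability in linear orders. It meets all the assumptions of~\cite{FL12}. If $\leq$ is positive, convexity fails for $S=\emptyset$ and the literals $x\leq y$, $y\leq x$. If $\leq$ is negative, write $x<y$ for the positive literal $(y\leq x)^\perp$. Convexity then fails for $S=\{x<y\}$ and the literals $x<z$, $z<y$. So $\cut_7$ is not admissible under either polarity, contrary to what is stated in~\cite{FL12}.

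The gap is in the last case of the reduction of $\cut_5$, the rule that infers $\Gamma\vdash[B]$ from $\Gamma\vdash N$ and $\Gamma,N\vdash[B]$. That case leaves $N$ out of the procedure call, although $N$ may be a literal.

In fact $\cut_5$ fails even for the procedure that only detects complementary pairs. Take distinct positive literals $p,q$ and $\Gamma=q,q^\perp\andN q^\perp$. Then $\Gamma\vdash q^\perp$ and $\Gamma,q^\perp\vdash[p]$ have cut-free proofs, and $\Gamma\vdash[p]$ has none. This is why our end-sequents are unfocused. Cuts with focused conclusions remain allowed inside proofs.
\end{example}

\begin{definition}[Models]
A \emph{model} is a set of literals that contains exactly one member of each complementary pair and has no refuted finite subset. It gives a truth value to each quantifier-free formula, regardless of polarities.
\end{definition}

\begin{lemma}[Existence of models]\label{lem:models}
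Assume Consistency and Instantiation.
\begin{enumerate}
\item[(a)] Every set of literals without a refuted finite subset is included in a model.
\item[(b)] If $M$ is a model and $\sigma$ a substitution, then $\{l\mid l\sigma\in M\}$ is a model.
\item[(c)] If $\T$ is $H$-convex and the finite set $S$ is not refuted, there is a model $M\supseteq S$ such that $S,h^\perp$ is refuted for every $h\in H\cap M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By monotonicity and Consistency, one of $l$ and $l^\perp$ can always be added without creating a refuted finite subset. Do this along an enumeration of the literals.

(b) On a finite set, $\sigma$ acts as a composition of one-variable substitutions through fresh variables. So it maps refuted sets to refuted sets.

(c) Let $X$ be the set of those $h^\perp$, with $h\in H$, for which $S,h^\perp$ is not refuted. Suppose that $S,Y$ is refuted for some finite $Y\subseteq X$, and take $Y$ minimal. Then $Y$ has at least two elements, and $H$-convexity removes one of them, a contradiction. So (a) applies to $S\cup X$.
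\end{proof}

\section{Admissible rules of an unfocused calculus}

In this section we assume Consistency and Instantiation. We remove quantifiers from cuts in an auxiliary calculus that ignores polarities. The use of prenex forms to remove a whole quantifier block for one exponential follows Buss~\cite{Buss15}.

\begin{definition}[System \G]
\emph{Block formulae} form a new syntactic class, disjoint from the \emph{ordinary} formulae used so far:
\[
F::=\langle C\rangle\mid\exists\bar x.F\mid\forall\bar x.F .
\]
Here $C$ is quantifier-free and $\bar x$ is a possibly empty list of distinct variables. The \emph{degree} of $F$ is its number of blocks. Negation exchanges the two kinds of block, and $\langle C\rangle^\perp=\langle C^\perp\rangle$.

System \G\ derives finite sets $\Theta$ of ordinary and block formulae. Such a set is an \emph{axiom} if every model satisfies some literal $l\in\Theta$ or some $C$ with $\langle C\rangle\in\Theta$. An axiom counts as one inference. The other rules have conclusion $\Theta$, and their principal formula belongs to $\Theta$:
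\[
\begin{array}{l|l}
\text{principal formula}&\text{premisses}\\\hline
A\wedge^\pm B&\Theta,A\quad\text{and}\quad\Theta,B\\
A\vee^\pm B&\Theta,A,B\\
\exists xA&\Theta,A\{t/x\}\\
\forall xA&\Theta,A\{y/x\}\\
\exists\bar x.F&\Theta,F\{\bar t/\bar x\}\\
\forall\bar x.F&\Theta,F\{\bar y/\bar x\}\\
\text{none (cut on a block formula $F$)}&\Theta,F\quad\text{and}\quad\Theta,F^\perp
\end{array}
\]
Eigenvariables $y$, $\bar y$ are distinct and not free in $\Theta$. The degree of a cut is that of $F$.
\end{definition}

\begin{lemma}[Weakening, instantiation and inversion]\label{lem:adm}
Without increasing the size or the maximal degree of cuts, one can turn a \G-proof of $\Theta$ into a proof of any finite superset or substitution instance of $\Theta$, and a \G-proof of $\Theta,\forall\bar x.F$ into a proof of $\Theta,F\{\bar t/\bar x\}$.
\end{lemma}
\begin{proof}
By induction on size, renaming eigenvariables when needed. Axioms are stable under substitution by Lemma~\ref{lem:models}(b).

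For inversion, note that block formulae of positive degree play no part in axioms. If the last rule has principal formula $\forall\bar x.F$, substitute $\bar t$ for its eigenvariables in the proof of its premiss. This gives a smaller proof of $\Theta,F\{\bar t/\bar x\},\forall\bar x.F$, to which the induction hypothesis applies. Every other rule commutes with the transformation.
\end{proof}

\begin{lemma}[Translation]\label{lem:trans}
If a sequent has an \LKT-proof of size $n$ with cuts of rank at most $d$, then its reading has a \G-proof of size at most $4(d+1)n$ with cuts of degree at most $d$.
\end{lemma}
\begin{proof}
A \emph{levelled} formula is a formula together with a choice of $\Sigma_d$ or $\Pi_d$ and of levels witnessing it. Subformulae, instances and negations inherit the levels. Given a levelled $A$, name its bound variables apart and let $A^\circ$ result from erasing its quantifiers. Put
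\[
\widehat A=Q_j\bar x_j.\cdots Q_d\bar x_d.\langle A^\circ\rangle ,
\]
where $j$ is the least level in $A$, $Q_i$ is the quantifier of level $i$, and $\bar x_i$ lists the variables of level $i$ from left to right. If $A$ is quantifier-free, put $\widehat A=\langle A\rangle$. This operation preserves free variables and commutes with negation and substitution.

We prove a stronger statement by induction on the proof: the bound holds for every set $\Theta$ obtained from the reading by levelling some of its members $A$ and replacing them by $\widehat A$. Formulae of the premisses inherit their status from the conclusion. Weakening is used tacitly, and we check that each inference costs at most $4(d+1)$ inferences of \G.

\begin{itemize}
\item For \Id, \Call1 and \Call2, the set $\Theta$ contains $l^\perp$ or $\langle l^\perp\rangle$ for every $l$ in some refuted set. So it is an axiom.
\item \Store, \Release\ and \Select\ leave $\Theta$ unchanged.
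\item For a cut on $A$, we level $A$ and cut on $\widehat A$.
\item A logical rule whose principal formula has not been replaced becomes the corresponding rule of \G.
\item Let the principal formula $A$ have been replaced, and be a conjunction, a disjunction or existential. Cut on $\widehat B$ for each of the one or two auxiliary formulae $B$. Apart from the premisses given by the induction hypothesis, it remains to prove
\[
\begin{array}{ll}
\widehat{B_1}^\perp,\widehat{B_2}^\perp,\widehat A&\text{if }A=B_1\wedge^\pm B_2,\\[3pt]
\widehat{B_i}^\perp,\widehat A\quad\text{for one or both $i$}&\text{if }A=B_1\vee^\pm B_2,\\[3pt]
\widehat{B}^\perp\{t/x\},\widehat A&\text{if }A=\exists xB.
\end{array}
\]
Remove the blocks level by level. At each level, the block coming from $\widehat A$ is dual to the blocks, if any, coming from the other formulae. Treat the universal blocks first, with fresh variables. Then give each existential variable the value just given to its counterpart. The variable $x$ of the third line gets $t$, and other variables without counterpart get any term. The resulting formulae of degree $0$ have a tautological disjunction, so we reach an axiom.

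A set of $k$ formulae is proved in this way in at most $kd+1$ inferences. The total cost is at most $2+(3d+1)$ for a conjunction, and at most $2+2(2d+1)$ otherwise.
\item Finally, let the principal formula $A=\forall xB$ have been replaced by $\widehat A=\forall x\bar z.F$. Remove this block with eigenvariables $x,\bar z$, taking $\bar z$ fresh, and cut on $\widehat B$. One premiss is given by the induction hypothesis. The other contains $F$ and $\widehat B^\perp$. If $\widehat B^\perp$ has a block at the level of $x$, instantiate it by $\bar z$. Then continue as in the previous case. The cost is at most $2d+3$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}[Lowering the degree]\label{lem:degree}
Let $k\geq1$. A \G-proof of size $g$ with cuts of degree at most $k$ can be turned into a proof of the same set, of size less than $2^g$, with cuts of degree less than $k$.
\end{lemma}
\begin{proof}
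First let $\exists\bar x.F$ have degree $k$. Suppose that $\Theta,\exists\bar x.F$ and $\Theta,\forall\bar x.F^\perp$ have proofs $\pi_1$ and $\pi_2$, of sizes $g_1$ and $g_2$, with cuts of degree less than $k$. Remove the displayed $\exists\bar x.F$ throughout $\pi_1$. Axioms remain axioms. Each inference on that formula, with witnesses $\bar t$, is replaced by a cut on $F\{\bar t/\bar x\}$, whose other premiss comes from $\pi_2$ by Lemma~\ref{lem:adm}. We obtain a proof of $\Theta$ of size at most $g_1(1+g_2)$, with cuts of degree less than $k$.

Now transform the given proof from the leaves down, using this construction at each cut of degree $k$. Consider the quantity ``new size plus one''. It equals $2$ at an axiom and at most doubles at a unary rule. At a binary rule it is at most the product of its values at the premisses, because $g_1+g_2+2$ and $g_1(1+g_2)+1$ are both at most $(g_1+1)(g_2+1)$. So it is at most $2^g$ at the root.
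\end{proof}

\section{Restoring the phases}

We now return to \LKT. The remaining cuts are removed, and the focusing discipline is restored, for a single exponential in total. The \G-proof serves as a guide: it supplies a finite stock of formulae, and we show that a branch that cannot be closed can always use a new one.

\begin{lemma}[Refocusing]\label{lem:refocus}
Assume Consistency, Instantiation and $H$-convexity. Let $\Gamma_0\vdash\Delta_0$ be an $H$-sequent of weight $m$, whose reading $\Theta_0$ has a \G-proof $\pi$ of size $g$ with cuts of degree $0$. Then $\Gamma_0\vdash\Delta_0$ has a cut-free \LKT-proof of height at most $2g(m+2)$.
\end{lemma}
\begin{proof}
No block formula of positive degree occurs in $\pi$.

\medskip\noindent\emph{Naming the eigenvariables.}
Reserve an infinite set $W$ of variables that do not occur in $\pi$, leaving infinitely many others. Fix an injection $A\mapsto w_A$ from the ordinary formulae of the form $\forall xB$ into $W$.

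Relabel $\pi$ from the root upwards. At a $\forall$-inference whose principal formula has become $A$, substitute $w_A$ for the eigenvariable in the subtree above it. (We first make the eigenvariables of distinct inferences distinct.) The eigenvariable conditions may now fail. However, every inference keeps its shape, the root is unchanged, and the leaves remain axioms by Lemma~\ref{lem:models}(b). Write $\Theta_\nu$ for the new set at node $\nu$. Since sets grow upwards, we have:
\begin{itemize}
\item[$(*)$] every variable of $W$ in a witness used at $\nu$ is $w_A$ for some $A\in\Theta_\nu$.
\end{itemize}
Let $\Phi$ be the set of ordinary formulae that belong to some $\Theta_\nu$. They are instances of subformulae of $\Theta_0$, and $|\Phi\setminus\Theta_0|\leq2(g-1)$.

\medskip\noindent\emph{Histories.}
We build the \LKT-proof from the root upwards. The \emph{history} $D$ of a branch consists of $\Gamma_0^\perp$ and of all formulae that have appeared on the right of an unfocused sequent of that branch. Thus $\Theta_0\subseteq D$. A term is \emph{available} if each of its variables from $W$ is $w_A$ for some $A\in D$. We shall only use available witnesses.

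Whenever an unfocused sequent has a non-empty right-hand side, we apply asynchronous rules until it is empty. The first time a universal formula $A$ is decomposed on a branch, we use the eigenvariable $w_A$. On later occasions we use a fresh variable outside $W$. This is legitimate because, with available witnesses only, $w_A$ cannot occur on a branch before $A$ has been decomposed on it.

When an unfinished branch reaches a sequent $\Gamma\vdash{}$, its history has these properties:
\begin{itemize}
\item[(D1)] if $B\andN C\in D$ then $B\in D$ or $C\in D$; if $B\orN C\in D$ then $B,C\in D$; if $A=\forall xB\in D$ then $B\{w_A/x\}\in D$;
\item[(D2)] if $A\in D$ is positive or a literal, then $A^\perp\in\Gamma$.
\end{itemize}
Let $S=\lit(\Gamma)$. If $S$ is refuted, we close the branch by Lemma~\ref{lem:close}(a). Otherwise, define the \emph{enabled} formulae by induction on weight:
\begin{itemize}
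\item a negative formula is enabled if it belongs to $\Phi\setminus D$;
\item a positive literal $p$ is enabled if $S,p^\perp$ is refuted;
\item $B\andP C$ is enabled if both $B$ and $C$ are, and $B\orP C$ if one of them is;
\item $\exists xB$ is enabled if $B\{t/x\}$ is enabled for some available $t$.
\end{itemize}

\noindent\emph{Claim: there is an enabled positive formula $P$ with $P^\perp\in\Gamma$.}

Suppose not. Take a model $M\supseteq S$ as in Lemma~\ref{lem:models}(c). Then:
\begin{enumerate}
\item[(1)] no member of $D$ is enabled, and the literals in $D$ are false in $M$, by (D2) and the definition for negative formulae;
\item[(2)] a negative member of $\Phi$ that is not enabled belongs to $D$;
\item[(3)] a literal of $H$ that is not enabled is false in $M$.
\end{enumerate}
Call a node $\nu$ of $\pi$ \emph{bad} if no ordinary formula of $\Theta_\nu$ is enabled, and $M$ falsifies all literals of $\Theta_\nu$ and all $C$ with $\langle C\rangle\in\Theta_\nu$. The root is bad by (1). We show that every bad inner node $\nu$ has a bad premiss.
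\begin{itemize}
\item At a cut on $\langle C\rangle$, choose the premiss whose new formula is false in $M$.
\item If the principal formula is negative, it is in $D$ by (2). By (D1), some premiss has all its new formulae in $D$. That premiss is bad by (1).
\item If the principal formula is positive, then some premiss has no enabled new formula. For $\andP$ and $\orP$ this is immediate from the definition. For $\exists$, the universal formulae of $\Theta_\nu$ are in $D$ by (2), so the witness is available by $(*)$, and the definition applies again.

Consider a new formula of that premiss that is a literal. If it is negative, it is false by (2) and (1). If it is positive, it is an instance of an exposed literal of $\Theta_0$. Hence it is in $H$, and it is false by (3). So the premiss is bad.
\end{itemize}
We reach a bad leaf, which cannot be an axiom. This proves the claim.

\medskip\noindent\emph{Rounds.}
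Select the formula $P$ given by the claim, and apply the synchronous rules that witness its being enabled. Each positive literal reached is closed by Lemma~\ref{lem:close}(b). Each negative formula reached is released, and an asynchronous phase follows. Call this a \emph{round}. Every branch left unfinished by a round has gained a new member of $\Phi$ in its history.

So a branch consists of the initial asynchronous phase, at most $2g-2$ rounds that leave it unfinished, and a last round or closing step. The selected formula is always an instance of a subformula of $\Theta_0$, so it has weight at most $m$. Along a branch, a round uses \Select\ once and \Release\ at most once, and each other rule consumes some weight of the right-hand side. Each of the at most $2g$ parts therefore has height at most $m+2$.
\end{proof}

\section{Cut-elimination}

\begin{theorem}[Cut-elimination in \LKT]\label{th:main}
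Let $\T$ be a procedure and $H$ a set of positive literals closed under substitution. The following are equivalent.
\begin{enumerate}
\item[(i)] Consistency, Instantiation and $H$-convexity hold.
\item[(ii)] Every $H$-sequent that has a proof with cuts has a cut-free proof.
\item[(iii)] The rule $\cut_7$ is admissible whenever its conclusion is an $H$-sequent.
\end{enumerate}
When they hold, an $H$-sequent of weight $m$ that has a proof of size $n$ with cuts of rank at most $d$ has a cut-free proof of height at most
\[
h=2(m+2)\cdot 2_d\bigl(4(d+1)n\bigr),
\]
and hence of size less than $2^h$.
\end{theorem}
\begin{proof}
Assume (i). Lemma~\ref{lem:trans} and $d$ applications of Lemma~\ref{lem:degree} give a \G-proof of the reading, of size at most $2_d(4(d+1)n)$, with cuts of degree $0$. Lemma~\ref{lem:refocus} then gives the height bound, and the size bound follows because rules have at most two premisses. Every formula is $\Sigma_d$ for some $d$, so (ii) holds. Clearly (ii) implies (iii), and (iii) implies (i) by Lemma~\ref{lem:nec}.
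\end{proof}

The set $H$ restricts only the end-sequent, and cut-formulae may expose any literal. The bound depends neither on $\T$ nor on the weight of the cut-formulae.

\begin{example}[Procedures that meet the conditions]\label{ex:convex}
Unsatisfiability modulo a first-order theory always satisfies Consistency and Instantiation, so only $H$-convexity has to be checked.
\begin{itemize}
\item For $H=\emptyset$ it is vacuous. So end-sequents without exposed literals admit cut-elimination modulo \emph{every} theory.
\item A universal Horn theory with positive predicate symbols is convex: the product of structures satisfying $S,h_1^\perp$ and $S,h_2^\perp$ satisfies $S,h_1^\perp,h_2^\perp$. This covers equality with uninterpreted function symbols.
\item Linear rational arithmetic, with equality positive, is $H$-convex for the set $H$ of equations. Indeed, a non-empty convex set covered by finitely many hyperplanes lies in one of them.
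\end{itemize}
\end{example}

Call a sequent \emph{valid} if the disjunction of its reading follows, in first-order logic without built-in equality, from the universal closures of the clauses $\bigvee S^\perp$ with $S$ refuted.

\begin{corollary}[Completeness and polarities]\label{cor:complete}
Assume Consistency and Instantiation. If $\T$ is $H$-convex, an $H$-sequent has a cut-free proof if and only if it is valid. Moreover, each of the following is equivalent to the convexity of $\T$:
\begin{enumerate}
\item[(a)] every valid unfocused sequent has a cut-free proof;
\item[(b)] cut-free provability is the same for unfocused sequents that differ only in the polarities of their connectives.
\end{enumerate}
\end{corollary}
\begin{proof}
The rules preserve validity. Conversely, apply the rules of \G\ for ordinary formulae fairly to the reading of a sequent. If no proof results, there is a saturated branch without axioms. The negations of its literals have no refuted finite subset, so they extend to a model $M$. The structure that $M$ defines on the set of all terms satisfies the above clauses, by Instantiation. Under the identity assignment it falsifies every formula of the branch, by induction on weight. Hence the reading of a valid sequent has a cut-free \G-proof, and Lemma~\ref{lem:refocus} gives the first assertion.

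Convexity therefore implies (a), and (a) implies (b). If convexity fails at $S,h_1,h_2$, then $S\vdash h_1\orN h_2$ has a cut-free proof. By the proof of Lemma~\ref{lem:nec}, $S\vdash h_1\orP h_2$ has none, so (b) fails.
\end{proof}

\section{Lower bounds}

The next construction uses Solovay's technique of shortening inductive formulae; see~\cite{Pudlak98,Buss12}. It accounts for $d$ exponentials. The last one comes from the fact that positive atoms force forward chaining~\cite{CPP08}.

\begin{theorem}[Optimality of the tower]\label{th:lower}
Let the language contain a constant $0$, a unary function symbol $\su$, a binary function symbol $\ee$, and positive unary predicate symbols $a,b,c$. Suppose that a set of literals over $a,b,c$ is refuted only if it contains a complementary pair.

For every $d\geq0$ there is a constant $\kappa_d$ such that, for every $n\geq1$, some unfocused sequent of weight at most $\kappa_d$ has both of these properties:
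\begin{itemize}
\item it has a proof of size at most $\kappa_dn$ whose cuts are instances of $\cut_7$ of rank at most $d$;
\item it has cut-free proofs, and all of them have size at least $2_{d+1}(n)$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $A\to B$ for $A^\perp\orN B$. Define term contexts by $K_0[t]=t$ and $K_{k+1}[t]=K_k[\ee(z_{k+1},t)]$. Let $\Gamma_d$ consist of $a(0)$ and the universal closures of
\begin{gather}
a(x)\to(b(x)\orP c(x)),\label{ax:branch}\\
b(x)\to a(\su x),\qquad c(x)\to a(\su x),\label{ax:step}\\
a(K_k[\su x])\to a(K_k[\ee(x,0)]),\qquad
a(K_k[\ee(\ee(x,y),y)])\to a(K_k[\ee(x,\su y)])\qquad(k<d).\label{ax:exp}
\end{gather}
Put $E(t)=\ee(0,t)$ and $t_n=E^d(\su^n0)$. The sequent is $\Gamma_d,a(t_n)^\perp\vdash{}$. Its weight does not depend on $n$.

\medskip\noindent\emph{A short proof with cuts.}
Define
\[
J_0(t)=a(t),\qquad J_{k+1}(t)=\forall x\bigl(J_k(x)\to J_k(\ee(x,t))\bigr).
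\]
By induction on $k$, the formula $J_k$ is $\Pi_k$, and $\forall\bar z\,(a(K_k[u])\to a(K_k[v]))$ logically implies $J_k(u)\to J_k(v)$. So for $k<d$ the formulae~\eqref{ax:exp} imply
\[
J_k(\su x)\to J_k(\ee(x,0)),\qquad J_k(\ee(\ee(x,y),y))\to J_k(\ee(x,\su y)).
\]
It follows that $\Gamma_d$ implies $J_k(0)$ and $\forall y(J_k(y)\to J_k(\su y))$ for all $k\leq d$. For $k=0$, use~\eqref{ax:branch} and~\eqref{ax:step}. For the induction step, $J_k(x)$ gives $J_k(\su x)$ and hence $J_k(\ee(x,0))$, which proves $J_{k+1}(0)$. Also, two uses of $J_{k+1}(y)$ lead from $J_k(x)$ to $J_k(\ee(\ee(x,y),y))$ and hence to $J_k(\ee(x,\su y))$, which proves $J_{k+1}(\su y)$.

Since $J_k(0)$ holds, $J_{k+1}(y)$ implies $J_k(E(y))$. So the three sequents
\[
\Gamma_d\vdash J_d(0),\qquad
\Gamma_d,J_d(y)\vdash J_d(\su y),\qquad
\Gamma_d,J_d(y),a(E^d(y))^\perp\vdash{}
\]
are logically valid. The procedure that never holds is convex and satisfies Consistency and Instantiation. By Corollary~\ref{cor:complete}, the three sequents have cut-free proofs without calls, whose sizes depend only on $d$. Such proofs can be instantiated and weakened on the left without changing their size.

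For $0\leq i\leq n+1$, let $\Xi_i$ consist of $\Gamma_d$, $a(t_n)^\perp$ and the formulae $J_d(\su^j0)$ with $j<i$. The third proof gives $\Xi_{n+1}\vdash{}$. For $i\leq n$, obtain $\Xi_i\vdash{}$ by a $\cut_7$ on $J_d(\su^i0)$. One premiss comes from the first or second proof, and the other comes from $\Xi_{i+1}\vdash{}$ by \Store. This proves our sequent $\Xi_0\vdash{}$ in size linear in $n$. As it is logically valid, it also has a cut-free proof without calls.

\medskip\noindent\emph{Cut-free proofs are large.}
Give terms a value by $v(\su t)=v(t)+1$ and $v(\ee(t,u))=v(t)+2^{v(u)}$, with $v(t)=0$ for all other terms. Then $v(t_n)=2_d(n)$. Let the \emph{stage} of $a(t)$ be $v(t)$, and that of $b(t)$ and $c(t)$ be $v(t)+1$. In every instance of~\eqref{ax:step} or~\eqref{ax:exp}, the two atoms have the same stage.

Let $\Gamma$ consist of $\Xi_0$ and some atoms over $a,b,c$, and suppose that the positive literals of $\Gamma$ all have stage at most $v(t_n)-k$. We show by induction on proofs that a cut-free proof of $\Gamma\vdash{}$ has size at least $2^k$.

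This is clear for $k=0$. For $k\geq1$, we have $a(t_n)\notin\Gamma$, so $\lit(\Gamma)$ is not refuted. By Lemma~\ref{lem:close}, the proof selects the negation of one of~\eqref{ax:branch}--\eqref{ax:exp}, and the instantiated hypothesis of that implication belongs to $\Gamma$. For~\eqref{ax:step} or~\eqref{ax:exp}, a subproof has one more atom in its context, of the same stage as that hypothesis, and the induction hypothesis applies with $k$. For~\eqref{ax:branch}, there are disjoint subproofs of $\Gamma,b(t)\vdash{}$ and $\Gamma,c(t)\vdash{}$, where $a(t)\in\Gamma$. The induction hypothesis applies to each with $k-1$.

Taking $\Gamma=\Xi_0$ and $k=2_d(n)$ finishes the proof.
\end{proof}

Thus, for fixed $d$ and a fixed bound $m\geq\kappa_d$ on weights, the worst-case size in Theorem~\ref{th:main} is $2_{d+1}(\Theta(n))$.

Theorem~\ref{th:main} speaks of classes of sequents. When convexity fails, there is in general no effective criterion for individual sequents.

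\begin{theorem}[Undecidability without convexity]
Let $\T$ satisfy the assumptions of~\cite{FL12}, and let convexity fail at $S,h_1,h_2$. Suppose that some binary predicate symbol $r$, absent from $S,h_1,h_2$, is ignored by $\T$: if $X$ is a set of literals without $r$ and $Y$ is a set of literals over $r$, then $X,Y$ is refuted only if $X$ is refuted or $Y$ contains a complementary pair.

Then it is undecidable whether an unfocused sequent, given with a proof of size $9$ whose only cut is on a literal, has a cut-free proof.
\end{theorem}
\begin{proof}
Logical validity is undecidable for sentences $A$ whose only non-logical symbol is $r$ (Church, Turing, Kalm\'ar). After replacing each positive literal $p$ by $p\orN p$, such a sentence has no exposed literal. The sequent
\[
S,\ h_1^\perp\andN h_2^\perp,\ (A\orP A)^\perp\vdash{}
\]
has a proof of size $9$ as in Lemma~\ref{lem:nec}. If $A$ is logically valid, then $(A\orP A)^\perp\vdash{}$ has a cut-free proof without calls, as in the previous proof, and we weaken it on the left.

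Conversely, take a cut-free proof of the displayed sequent. As long as the literals over $r$ in the context contain no complementary pair, Lemma~\ref{lem:close} shows that only formulae over $r$ can be selected, and that a positive literal closed under focus belongs to the context. Prune each branch at its first sequent $\Gamma\vdash{}$ that contains such a pair, if there is one, and delete $S$ and $h_1^\perp\andN h_2^\perp$ everywhere. What remains derives $(A\orP A)^\perp\vdash{}$ from logically valid leaves. So $A$ is logically valid.
\end{proof}

\section{Cut-elimination in \LKp}

Farooque and Graham-Lengrand~\cite{FGL13} later replaced \LKT\ by a calculus that polarises literals during proof-search and hides negative literals from the procedure.

\begin{definition}[\LKp]
Here $\T$ is a procedure that holds of all complementary pairs and satisfies Consistency and Instantiation. Each sequent carries a \emph{polarisation set} $\Pol$, which is a set of literals with finitely many free variables and no complementary pair. A literal is positive if it is in $\Pol$, negative if its negation is, and unpolarised otherwise. Figure~\ref{fig:rules} is modified as follows.
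\begin{itemize}
\item Both calls use $\lit(\Gamma)\cap\Pol$ in place of $\lit(\Gamma)$, and \Call1 subsumes \Id.
\item \Release\ applies to every formula that is not positive, and \Select\ to every formula that is not negative.
\item Applying \Store\ to an unpolarised literal $l$ adds $l^\perp$ to $\Pol$.
\item Eigenvariables are not free in $\Pol$.
\item There are units $\top^\pm$ and $\bot^\pm$, of weight $1$, where $\top^+$ is dual to $\bot^-$ and $\top^-$ to $\bot^+$. They come with axioms $\Gamma\vdash^\Pol[\top^+]$ and $\Gamma\vdash^\Pol\top^-,\Delta$, and a rule inferring $\Gamma\vdash^\Pol\bot^-,\Delta$ from $\Gamma\vdash^\Pol\Delta$.
\end{itemize}
Cuts are as in Definition~\ref{def:cut}, where the polarisation sets of the premisses include that of the conclusion. In $\cut_7$ the three sets are equal.
\end{definition}

\begin{definition}[Visible part of the procedure]
Fix a polarisation set $\Pol_0$ and a finite, possibly empty, set $R\subseteq\Pol_0$. Let $\T^*(S)$ hold if $\T$ holds of some subset of $S\cup R$ that contains at most one $\Pol_0$-negative literal.
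\end{definition}

The predicate $\T^*$ is a procedure that holds of complementary pairs. It is $\Pol_0$-convex by construction, so this time it is the other two conditions that matter.

\begin{theorem}[Cut-elimination in \LKp]\label{th:p}
Consider the sequents $\Gamma\vdash^{\Pol_0}\Delta$ with $R\subseteq\Gamma,\Delta^\perp$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\T^*$ satisfies Consistency, and Instantiation for the variables that are not free in $\Pol_0$.
\item[(ii)] Every such sequent that has a proof with cuts has a cut-free proof.
\item[(iii)] The rule $\cut_7$ is admissible whenever its conclusion is such a sequent.
\end{enumerate}
When they hold, the bounds of Theorem~\ref{th:main} hold for these sequents with $h+3m$ in place of $h$.
\end{theorem}
\begin{proof}
We regard the free variables of $\Pol_0$ as constants. Call a pair $(\Gamma,\Pol)$ \emph{regular} if
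\[
R\subseteq\Gamma,\qquad \Pol_0\subseteq\Pol\subseteq\Pol_0\cup\lit(\Gamma),\qquad\text{every literal of $\Gamma$ is polarised.}
\]
Read upwards, the cut-free rules preserve each of these properties. If $\Gamma\vdash^\Pol{}$ has the first two, we obtain the third by applying \Select, \Release\ and \Store\ once for each unpolarised literal. This does not change $\Gamma$ as a set.

Let $(\Gamma,\Pol)$ be regular and $S=\lit(\Gamma)$. If $S$ contains a complementary pair, then \Select\ and \Call1 prove $\Gamma\vdash^\Pol{}$. If not, $S\cap\Pol$ consists exactly of the members of $S$ that are not $\Pol_0$-negative. This gives two substitutes for Lemma~\ref{lem:close}.
\begin{itemize}
\item[(a$'$)] If $\T^*(S)$ holds, then $\Gamma\vdash^\Pol{}$ follows by \Call2, or by \Select\ and \Call1.
\item[(b$'$)] If $p\in\Pol_0$ and $\T^*(S,p^\perp)$ holds but $\T^*(S)$ does not, then $\Gamma\vdash^\Pol[p]$ follows by \Call1. Indeed, the witnessing subset must have $p^\perp$ as its only $\Pol_0$-negative literal.
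\end{itemize}

\noindent\emph{(i) implies (ii), with the bounds.}
In a proof with cuts, every polarisation set includes $\Pol_0$. So every call is on a set with at most one $\Pol_0$-negative literal, and $\T^*$ holds of that set. Lemmas~\ref{lem:trans} and~\ref{lem:degree} therefore apply, with \G\ defined from $\T^*$. For the units, we count as an axiom of \G\ any set containing $\top^+$ or $\top^-$, and translate the rule for $\bot^-$ by weakening.

Now run the construction of Lemma~\ref{lem:refocus} for $\T^*$ and $H=\Pol_0$. Treat the members of $\Pol_0$ as the positive literals, and all other literals as negative formulae. Closure of $H$ under substitution served only to place the positive literals met in $\pi$ inside $H$, which is now automatic. There are three adjustments.
\begin{itemize}
\item After the initial asynchronous phase we make each unfinished branch regular, in at most $3m$ steps. We then use (a$'$) and (b$'$) in place of Lemma~\ref{lem:close}. The eigenvariable condition on $\Pol$ holds because $\Pol\subseteq\Pol_0\cup\lit(\Gamma)$.
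\item A literal outside $\Pol_0$ that we wish to release may have become positive. It then belongs to $\lit(\Gamma)\cap\Pol$, and \Call1 closes the branch instead.
\item We declare $\top^+$ enabled and $\bot^+$ not enabled. The formula $\top^-$ is never in the history of a branch that survives an asynchronous phase, so it is enabled if it is in $\Phi$. Hence the new axioms are not bad nodes either.
\end{itemize}

\noindent\emph{(ii) implies (iii)} trivially.

\medskip\noindent\emph{(iii) implies (i).}
For a finite set of literals $S\supseteq R$, the sequent $S\vdash^{\Pol_0}{}$ has a cut-free proof if and only if $\T^*(S)$ holds. One direction is (a$'$), after making the sequent regular. For the other, every sequent of such a proof has the reading $S^\perp$, as a set. So any leaf calls $\T$ on a subset of $S$ with at most one $\Pol_0$-negative literal.

The first two arguments of Lemma~\ref{lem:nec} now apply to $\T^*$, with $R$ added to all contexts. In the second, a literal of the context that comes into focus is closed by \Call1 if it is currently positive. Otherwise it is released and stored, creating a complementary pair.
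\end{proof}

\begin{example}
If $\T$ is $\Pol_0$-convex, then $\T^*(S)$ is equivalent to $\T(S,R)$, and (i) holds. This applies to every theory when $\Pol_0$ has at most one element. By Example~\ref{ex:convex}, it also applies to every polarisation set made of equations in linear rational arithmetic, even though unpolarised literals can then entail new positive ones.

The condition can fail. Take the propositional theory with axioms $u\to p$ and $\neg u\to q$, with $\Pol_0=\{p,q\}$ and $R=\emptyset$. Then $\T^*$ holds of $\{p^\perp,q^\perp,u\}$ and of $\{p^\perp,q^\perp,u^\perp\}$, but not of $\{p^\perp,q^\perp\}$.
\end{example}

\section{Conclusion}

Theorem~\ref{th:main} replaces the cut-elimination statement of~\cite{FL12} by a necessary and sufficient condition, with a bound whose tower height is exact. Corollary~\ref{cor:complete} settles, for \LKT\ itself, the questions raised there on completeness and on the polarities of connectives.

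The closest earlier work is~\cite{FGL13}. It observes that the polarity of literals affects provability modulo a theory. For \LKp, it proves cut-elimination under a sufficient condition called safety, together with results on completeness and on changing the polarities of connectives. Theorem~\ref{th:p} does not use those results. Its condition is also necessary, so no hypothesis on $\T$, $\Pol_0$ and $R$ can yield cut-elimination in more cases.

Without focusing, universal theories admit cut-free calculi with no convexity requirement~\cite{NvP98}. Non-elementary lower bounds for cut-elimination go back to Statman~\cite{Statman79} and Orevkov~\cite{Orevkov82}. For pure unfocused logic, the role of quantifier alternation was studied by Gerhardy~\cite{Gerhardy05}, and Buss~\cite{Buss12,Buss15} obtained near-optimal tower heights. Our exact height $d+1$ rests on Lemma~\ref{lem:refocus}, which combines Hintikka-style saturation and Henkin-style witnesses with a count of rounds that is linear in the guiding proof. The last exponential of Theorem~\ref{th:lower} uses focusing on positive atoms, and we claim that lower bound only for \LKT.

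Two questions remain open here:
\begin{itemize}
\item the exact tower height for \LKp\ when the initial polarisation set is empty;
\item the cost of cut-elimination when subproofs may be shared.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Buss12}
S.~R. Buss.
Sharpened lower bounds for cut elimination.
\emph{Journal of Symbolic Logic}, 77(2):656--668, 2012.

\bibitem{Buss15}
S.~R. Buss.
Cut elimination in situ.
In R.~Kahle and M.~Rathjen, editors, \emph{Gentzen's Centenary: The Quest for Consistency}, pages 245--277. Springer, 2015.

\bibitem{CPP08}
K.~Chaudhuri, F.~Pfenning and G.~Price.
A logical characterization of forward and backward chaining in the inverse method.
\emph{Journal of Automated Reasoning}, 40:133--177, 2008.

\bibitem{FL12}
M.~Farooque and S.~Lengrand.
A sequent calculus with procedure calls.
arXiv:1204.5156, 2012.

\bibitem{FGL13}
M.~Farooque and S.~Graham-Lengrand.
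Sequent calculi with procedure calls.
arXiv:1304.6279, 2013.

\bibitem{Gerhardy05}
P.~Gerhardy.
The role of quantifier alternations in cut elimination.
\emph{Notre Dame Journal of Formal Logic}, 46(2):165--171, 2005.

\bibitem{LM09}
C.~Liang and D.~Miller.
Focusing and polarization in linear, intuitionistic, and classical logics.
\emph{Theoretical Computer Science}, 410(46):4747--4768, 2009.

\bibitem{NvP98}
S.~Negri and J.~von Plato.
Cut elimination in the presence of axioms.
\emph{Bulletin of Symbolic Logic}, 4(4):418--435, 1998.

\bibitem{NO79}
G.~Nelson and D.~C. Oppen.
Simplification by cooperating decision procedures.
\emph{ACM Transactions on Programming Languages and Systems}, 1(2):245--257, 1979.

\bibitem{Orevkov82}
V.~P. Orevkov.
Lower bounds for increasing complexity of derivations after cut elimination.
\emph{Journal of Soviet Mathematics}, 20:2337--2350, 1982.

\bibitem{Pudlak98}
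P.~Pudl\'ak.
The lengths of proofs.
In S.~R. Buss, editor, \emph{Handbook of Proof Theory}, pages 547--637. Elsevier, 1998.

\bibitem{Statman79}
R.~Statman.
Lower bounds on Herbrand's theorem.
\emph{Proceedings of the American Mathematical Society}, 75(1):104--107, 1979.

\end{thebibliography}

\end{document}
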